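\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wto}{\Rightarrow_w}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
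\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact graphical limits of set-valued integrals\\ under measure perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parameterized set-valued integrals are known to be graphically stable under weak convergence of the measure when the integrand has compact convex values, is jointly outer semicontinuous, and has a uniformly integrable envelope. We keep only convexity, and give an exact formula for the set of all possible limit points of the graphs. The formula involves a rescaling of the integrand by John ellipsoids, which accounts for cancellations between large values and cannot be omitted. If the integrand has a dominated selection and the limit integral contains no line, we deduce two explicit conditions that are necessary and sufficient for stability at the limit law and at all laws comparable to it. For semialgebraic integrands, we also prove a H\"older rate in the Prokhorov distance, for limit laws that may be singular. The results are applied to almost sure constraints and to simultaneous sampling and smoothing.
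\end{abstract}

\section{Introduction}

First-order conditions in nonsmooth stochastic optimization are written with set-valued integrals \cite{Aumann1965,HiaiUmegaki1977,AubinFrankowska1990}. In computations, the law of the data is sampled, discretized or smoothed. One then needs to know where the graph of the approximate integral accumulates, since this determines the possible limits of approximate stationary points.

For independent samples, the question is addressed by set-valued laws of large numbers \cite{ArtsteinVitale1975,ShapiroXu2007,NorkinWets2013}. Rates are known for weakly convex losses \cite{DavisDrusvyatskiy2022}, while uniform convergence can fail \cite{TianRoyset2026}. Weakly convergent measures were considered by Artstein and Wets \cite{ArtsteinWets1988}. Recently, Le \cite[Theorem~1]{Le2026} proved that the graphs converge in excess distance when the integrand is compact convex valued, jointly outer semicontinuous, and bounded by a uniformly integrable envelope; see also \cite{Le2026OT} for integrals against sets of measures.

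These results are related to Fatou's lemma. Its scalar versions for varying measures \cite{FKL2018,FKL2019,FKR2022} can be applied to support functions. They need only one-sided uniform integrability, together with semicontinuity almost everywhere or, for equi-semicontinuous integrands, semiconvergence in measure. For a fixed measure, Balder and Hess \cite{BalderHess1995} obtained Fatou inclusions for maps with unbounded values, with an asymptotic correction term. All these Fatou lemmas are one-sided bounds, and they restrict the way in which the integrand may be large.

\bigskip

Here we determine the limit set itself. Consider a Polish space $S$, a nonempty set $\Theta\subset\R^p$ and a map $G:\Theta\times S\rightrightarrows\R^d$. For a probability measure $\nu$, write
\[
H_\nu(\theta):=\int_S G(\theta,s)\dd\nu(s).
\]
We ask which vectors are limits of points $y_k\in H_{\mu_k}(\theta_k)$, where $\theta_k\to\theta$ and $\mu_k$ converges weakly to $\mu$. One may also require a given weight to be uniformly integrable along $(\mu_k)$. Assuming only that $G$ has convex values, we show that these limits form exactly the set
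\[
\bigcup_{(T,\Gamma,L)}\Big\{y\in\R^d:\ Ty\in\int_S\conv\Gamma\dd\mu+L\Big\}.
\]
Each triple consists of a matrix $T$, a rescaled graphical limit $\Gamma$ of the integrand, and a pointed cone $L$. The triples do not depend on $\mu$. The main idea is to contract the directions in which large values of $G$ can cancel each other. After this contraction the cone of unbounded directions is always pointed, so that a Fatou argument applies. Moreover, whatever the contraction hides can be produced by adding atoms of vanishing mass, so that the resulting bound is attained.

\bigskip

This improves \cite[Theorem~1]{Le2026} in three ways. First, the formula needs no boundedness, semicontinuity or envelope. Second, it tells us what is needed for the limits to lie in $\cl H_\mu(\theta)$. Suppose that this set contains no line and that $G$ has a selection dominated by the weight. Then stability at all laws comparable to $\mu$ is \emph{equivalent} to an envelope condition together with joint outer semicontinuity in measure, both taken modulo the recession cone of $\cl H_\mu(\theta)$. Third, for semialgebraic integrands and a large class of limit laws, we strengthen the convergence in \cite{Le2026} to a H\"older estimate. It is stated in the Prokhorov distance, whereas the estimates of \cite{LiuRomischXu2014} use a discrepancy built from the integrand.

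\paragraph{Organization of the paper} Section~\ref{sec:prelims} collects the tools and defines the triples. Section~\ref{sec:main} contains the formula (Theorem~\ref{th:main}), the stability criterion (Theorem~\ref{th:criterion}), examples, consequences and proofs, and ends with the rate (Theorem~\ref{th:rate}). Two applications are given in Section~\ref{sec:applications}.

\paragraph{Notation} The space $S$ carries a compatible metric $d_S$ and its Borel $\sigma$-algebra. Weak convergence is denoted by $\Rightarrow$, the Prokhorov distance by $d_P$, and the closed unit ball of $\R^d$ by $\B$. The excess of $A$ over $A'$ is $\D(A,A'):=\sup_{a\in A}\dist(a,A')$, with $\D(\emptyset,A')=0$ and $\dist(a,\emptyset)=\infty$. Since graphs may be unbounded, for $A,A'\subset\Theta\times\R^d$ we also use
\[
\D_M(A,A'):=\D\big(A\cap(\Theta\times M\B),A'\big).
\]

\section{Preliminaries}\label{sec:prelims}

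\subsection{On weights and uniform integrability}

We fix an upper semicontinuous function $w:S\to[1,\infty)$, called the \emph{weight}. Let $\mathcal P_w$ be the set of probability measures for which $w$ is integrable.

\begin{definition}
For $\mu_k,\mu\in\mathcal P_w$, we write $\mu_k\wto\mu$ if $\mu_k\Rightarrow\mu$ and
\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\sup_k\int_{\{w>M\}}w\dd\mu_k=0 .
\end{equation}
\end{definition}

The weight need not dominate $G$. The choice $w=1$ gives plain weak convergence.

\begin{lemma}\label{lem:measures}
Let $\mu\in\mathcal P_w$.
\begin{enumerate}
\item There is a continuous nondecreasing $\Phi:\R_+\to\R_+$ with $\Phi(t)/t\to\infty$ and $\int\Phi(w)\dd\mu<\infty$. Any sequence with $\sup_k\int\Phi(w)\dd\mu_k<\infty$ satisfies \eqref{eq:ui}.
\item Let $h:S\to\R^d$ be $\mu$-integrable and let $\mu(S_0)=1$. There are points $s_i\in S_0$ such that the measures $\hat\mu_n:=\frac1n\sum_{i\le n}\delta_{s_i}$ satisfy
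\[
\hat\mu_n\Rightarrow\mu,\qquad \int h\dd\hat\mu_n\to\int h\dd\mu,\qquad \sup_n\int\Phi(w)\dd\hat\mu_n<\infty .
\]
\item Let $\nu_k\wto\mu$, and let $\eta_k$ be finitely supported nonnegative measures with $\int w\dd\eta_k\to0$. Then $\omega_k:=1+\eta_k(S)\to1$ and $(\nu_k+\eta_k)/\omega_k\wto\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is the de la Vall\'ee-Poussin criterion \cite{DellacherieMeyer1978}. Almost every i.i.d.\ sample from $\mu$ satisfies item 2, by the strong law and Varadarajan's theorem \cite[Theorem~11.4.1]{Dudley2002}. In item 3, $\eta_k(S)\to0$ because $w\ge1$. Also $(\eta_k)$ satisfies \eqref{eq:ui}, since its tail integrals are small for large $k$, and vanish for fixed $k$ and large $M$.
\end{proof}

\subsection{Set-valued analysis}

For any $F:S\rightrightarrows\R^d$, the Aumann integral $\int F\dd\nu$ is the possibly empty set of integrals of $\nu$-integrable Borel functions $g$ with $g(s)\in F(s)$ for $\nu$-a.e.\ $s$. If $F$ has convex values, $y_i\in F(s_i)$, and $(\lambda_i)$ is a finite probability vector, then
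\begin{equation}\label{eq:finite}
\sum_i\lambda_iy_i\in\int F\dd\nu\qquad\text{for }\nu=\sum_i\lambda_i\delta_{s_i}.
\end{equation}
Convexity is used here to merge repeated points $s_i$.

Convergence of sets is meant in the Painlev\'e--Kuratowski sense. Thus $A_k\to A$ if every point of $A$ is a limit of points $a_k\in A_k$, defined for large $k$, and every limit of points $a_j\in A_{k_j}$ with $k_j\to\infty$ lies in $A$. In a separable metric space, every sequence of sets has a subsequence converging to a closed, possibly empty, set \cite[Theorem~1.1.7]{AubinFrankowska1990}. A map $S\rightrightarrows\R^d$ with closed graph is measurable.

\paragraph{Support functions and cones} Let $\sigma_A(u):=\sup_{x\in A}\langle u,x\rangle$.

\begin{lemma}[{see \cite[Theorem~2.2]{HiaiUmegaki1977}}]\label{lem:support}
Let $F:S\rightrightarrows\R^d$ be measurable and closed valued, and let $\dist(0,F(\cdot))$ be $\nu$-integrable. Then $\sigma_{\int F\dd\nu}(u)=\int\sigma_{F(s)}(u)\dd\nu(s)\in(-\infty,\infty]$ for all $u\in\R^d$.
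\end{lemma}

The recession cone of a nonempty closed convex set $C$ is denoted by $C^\infty$. Its polar is $(C^\infty)^\circ=\cl\dom\sigma_C$ \cite[Corollary~14.2.1]{Rockafellar1970}. By a \emph{pointed cone} we mean a closed convex cone containing no line. The polar of a pointed cone has nonempty interior.

\begin{lemma}\label{lem:cones}
\begin{enumerate}
\item[]
\item Let convex sets $C_k\subset\R^d$ contain $0$ and converge to $C$. For each $\eps>0$ there is $a\geq0$ such that $\dist(x,C^\infty)\le\eps\|x\|+a$ for all large $k$ and all $x\in C_k$.
\item Let $L$ be a pointed cone. There are $u\in\R^d$ and $\eps_0>0$ such that, for all $x\in\R^d$ and $a\ge0$,
\[
\dist(x,L)\le\eps_0\|x\|+a\quad\Longrightarrow\quad\|x\|\le\langle u,x\rangle+a/\eps_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If item 1 fails, there are $k_j\to\infty$ and $x_j\in C_{k_j}$ with $\dist(x_j,C^\infty)>\eps\|x_j\|+j$. Then $\|x_j\|\to\infty$, and along a subsequence $x_j/\|x_j\|\to v\notin C^\infty$. For each $t\ge0$ we have $tx_j/\|x_j\|\in C_{k_j}$ for large $j$. Hence $tv\in C$ for all $t\geq0$, a contradiction.

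For item 2, choose $u$ with $\langle u,v\rangle\ge2\|v\|$ on $L$, and set $\eps_0:=1/(2+\|u\|)$. The function $2\|x\|-\langle u,x\rangle$ is nonpositive on $L$ and $\eps_0^{-1}$-Lipschitz. It is therefore at most $\dist(x,L)/\eps_0$, which gives the claim.
\end{proof}

\subsection{Rescaled limits of the integrand}

For $\vartheta\in\Theta$, define
\[
B(\vartheta):=\conv\Big(\B\cup\bigcup_{s\in S}\frac{G(\vartheta,s)}{w(s)}\Big),\qquad
\gamma_\vartheta(x):=\inf\{t>0:x\in tB(\vartheta)\}.
\]
The gauge $\gamma_\vartheta$ is sublinear, and $|x|_\vartheta:=\max\{\gamma_\vartheta(x),\gamma_\vartheta(-x)\}$ is a seminorm with $|x|_\vartheta\le\|x\|$. This seminorm is small in the directions along which $B(\vartheta)$ extends far both ways.

\begin{definition}\label{def:triple}
A sequence $\theta_k\to\theta$ in $\Theta$ \emph{generates the triple} $(T,\Gamma,L)$ if there are $d\times d$ matrices $T_k\to T$ and a constant $c\ge1$ such that:
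\begin{enumerate}
\item $c^{-1}|x|_{\theta_k}\le\|T_kx\|\le c\,|x|_{\theta_k}$ for all $x\in\R^d$ and all $k$;
\item the graphs of $s\mapsto T_kG(\theta_k,s)$ converge in $S\times\R^d$ to the graph of $\Gamma:S\rightrightarrows\R^d$;
\item the sets $T_kB(\theta_k)$ converge to a set $C$, and $L=C^\infty$.
\end{enumerate}
We denote by $\mathcal T(\theta)$ the set of triples generated by sequences converging to $\theta$.
\end{definition}

\begin{lemma}\label{lem:triples}
Every sequence $\theta_k\to\theta$ in $\Theta$ has a subsequence that generates a triple. In every triple, the cone $L$ is pointed.
\end{lemma}

\begin{proof}
By John's theorem \cite{John1948}, a norm on a space of dimension at most $d$ is within a factor $\sqrt d$ of a Euclidean norm. Apply it to the quotient of $\R^d$ by the kernel of $|\cdot|_{\theta_k}$. We obtain a matrix $T_k$ with $\|T_kx\|\le|x|_{\theta_k}\le\sqrt d\,\|T_kx\|$, and in particular $\|T_k\|\le1$. The matrices and both sequences of sets then converge along a subsequence.

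Now consider any triple, and suppose that $z$ and $-z$ belong to $C$. Choose $x_k,x_k'\in B(\theta_k)$ with $T_kx_k\to z$ and $T_kx_k'\to-z$. Then $|x_k+x_k'|_{\theta_k}\le c\|T_k(x_k+x'_k)\|\to0$, so
\[
\gamma_{\theta_k}(-x_k)\le\gamma_{\theta_k}(x_k')+\gamma_{\theta_k}(-x_k-x_k')\le1+o(1).
\]
Thus $|x_k|_{\theta_k}\le1+o(1)$ and $\|z\|\le c$. Since $L\subset C$, the cone $L\cap(-L)$ is bounded, hence equal to $\{0\}$.
\end{proof}

\section{Main results}\label{sec:main}

For $\mu\in\mathcal P_w$ and $\theta\in\Theta$, define
\begin{equation}\label{eq:formula}
\widehat H_\mu(\theta):=\bigcup_{(T,\Gamma,L)\in\mathcal T(\theta)}\Big\{y\in\R^d:\ Ty\in\int_S\conv\Gamma(s)\dd\mu(s)+L\Big\}.
\end{equation}
In the next statement, the values of $G$ may be empty, unbounded or not closed, and no regularity in $(\theta,s)$ is assumed.

\begin{theorem}[Exact graphical limit]\label{th:main}
Let $G:\Theta\times S\rightrightarrows\R^d$ be any set-valued map, and let $\mu\in\mathcal P_w$.
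\begin{enumerate}
\item Let $\mu_k\wto\mu$. If $\theta_k\to\theta$ in $\Theta$, $y_k\in H_{\mu_k}(\theta_k)$ and $y_k\to y$, then $y\in\widehat H_\mu(\theta)$. When $\Theta$ is compact,
\[
\D_M\big(\graph H_{\mu_k},\graph\widehat H_\mu\big)\xrightarrow[k\to\infty]{}0\qquad\text{for all }M>0 .
\]
\item If $G$ has convex values, then every $y\in\widehat H_\mu(\theta)$ is such a limit, for some $\theta_k\to\theta$ and some finitely supported measures $\mu_k\wto\mu$.
\end{enumerate}
In particular, for convex-valued $G$ and compact $\Theta$, one has $\D_M(\graph H_{\mu_k},\graph H_\mu)\to0$ for all $M$ and all $\mu_k\wto\mu$ if and only if $\graph\widehat H_\mu\subset\cl\graph H_\mu$.
\end{theorem}

We call $G$ \emph{stable at} $(\theta,\mu)$ if all the limits $y$ described in item 1 belong to $\cl H_\mu(\theta)$. In the following setting, stability can be read directly from the integrand.

\begin{assumption}\label{ass:linefree}
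\begin{enumerate}
\item[]
\item (Dominated selection) $G$ has closed convex values, $G(\theta,\cdot)$ is measurable, and $\dist(0,G(\vartheta,s))\le w(s)$ for all $(\vartheta,s)\in\Theta\times S$.
\item (No line) The closed convex set $K:=\cl H_\mu(\theta)$ contains no line.
\end{enumerate}
\end{assumption}

Given a pointed cone $R$, consider the following conditions at $(\theta,\mu)$.
\begin{enumerate}
\item[(E)] (Envelope modulo $R$) For each $\eps>0$ there is $a\ge0$ such that, for all $\vartheta$ in a neighborhood of $\theta$,
\[
\dist(y,R)\le\eps\|y\|+a\,w(s)\qquad\text{for all }s\in S,\ y\in G(\vartheta,s).
\]
\item[(O)] (Joint outer semicontinuity in measure modulo $R$) For each $\eps>0$, we have $\mu(A_\eps(\vartheta,r))\to0$ as $\vartheta\to\theta$ and $r\downarrow0$, with $\vartheta=\theta$ allowed. Here $A_\eps(\vartheta,r)$ is the set of $s\in S$ for which there are $s'\in S$ and $y\in G(\vartheta,s')$ with
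\[
d_S(s,s')<r,\qquad\|y\|<1/\eps,\qquad\dist\big(y,G(\theta,s)+R\big)>\eps .
\]
\end{enumerate}
The set $A_\eps(\vartheta,r)$ is Borel when $G(\theta,\cdot)$ is measurable. Indeed, the inequalities are strict, so $(s',y)$ may be restricted to a countable dense subset of $\graph G(\vartheta,\cdot)$. We say that a probability measure $\mu'$ is \emph{comparable} to $\mu$ if $c^{-1}\mu\le\mu'\le c\mu$ for some $c\geq1$.

\begin{theorem}[Necessary and sufficient conditions]\label{th:criterion}
Let $\theta\in\Theta$ and $\mu\in\mathcal P_w$ satisfy Assumption~\ref{ass:linefree}, and let $R:=K^\infty$. Then $G$ is stable at $(\theta,\mu')$ for every $\mu'$ comparable to $\mu$ if and only if \textup{(E)} and \textup{(O)} hold. Condition \textup{(E)} is already necessary for stability at $(\theta,\mu)$.
\end{theorem}

\begin{remark}[On assumptions]\label{rem:assumptions}
The examples below use $\Theta=[0,1]$, $\theta=0$ and $w=1$.
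\begin{enumerate}
\item On the envelope. If $K$ is bounded, then $R=\{0\}$, and (E) says that a multiple of $w$ bounds $G(\vartheta,\cdot)$ for $\vartheta$ near $\theta$. So an envelope is necessary for every such integrand. It is not necessary when $K$ is unbounded. For instance, $G(\vartheta,s)=[0,\infty)\times[0,|s|^{1/2}]$ on $S=\R$ fails (E) at $\mu=\delta_0$, whereas $G(\vartheta,s)=\{y\in\R^2:y_1\ge y_2^2,\ 0\le y_2\le|s|^{1/2}\}$ satisfies (E) and (O). The second map is therefore stable under plain weak convergence to $\delta_0$.

\item On semicontinuity. Let $\mu$ be Lebesgue measure on $S=[0,1]$. Take closed intervals $I_j$, with lengths tending to $0$, that cover each point infinitely often. Put $G(1/j,s)=[0,1]$ for $s\in I_j$, and $G=\{0\}$ elsewhere. Then $G$ is not outer semicontinuous at any point $(0,s)$. Yet $\mu(A_\eps(1/j,r))\le|I_j|+2r$, so (O) holds.

\item On comparable measures. Let $\mu$ be uniform on $S=\{-1,1\}$, let $G(0,s)=\{0\}$, and let $G(\vartheta,s)=\{s\}$ for $\vartheta>0$. Then $G$ is stable at $(0,\mu)$, although (O) fails. So stability at a single measure does not imply (O).

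\item On lines and rescaling. Let $S=\{-1,1\}$ and
\[
G(0,s)=\R\times\{0\},\qquad G(\vartheta,s)=\{t(1/\vartheta,s):|t|\le1\}\quad(\vartheta>0).
\]
For $\vartheta>0$ we have $|x|_\vartheta=\max\{\vartheta|x_1|,|x_2|\}$. With $T_k=\diag(\theta_k,1)$, every positive sequence $\theta_k\to0$ generates $T=\diag(0,1)$, $\Gamma(s)=\{t(1,s):|t|\le1\}$ and $L=\{0\}$. The constant sequence contributes only $\R\times\{0\}$. Hence (see Remark~\ref{rem:compute})
\[
\widehat H_\mu(0)=\R\times[-2b,2b],\qquad b:=\min\{\mu(\{-1\}),\mu(\{1\})\}.
\]
Both (E) and (O) hold with the line $R=K=\R\times\{0\}$, but stability fails if $b>0$. Thus lines must be excluded in Theorem~\ref{th:criterion}. Moreover, no formula of the type \eqref{eq:formula} can hold without the matrices $T$. Testing it on the two Dirac masses would give $\Gamma(\pm1)+L\subset\R\times\{0\}$ for each pair $(\Gamma,L)$, and then $\widehat H_\mu(0)\subset\R\times\{0\}$ for all $\mu$.
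\end{enumerate}
\end{remark}

For compact-valued integrands, we recover the conclusion of \cite[Theorem~1]{Le2026} under a weaker hypothesis.

\begin{corollary}[Compact-valued integrands]\label{cor:compact}
Let $\Theta$ be compact and $\mu_k\wto\mu$. Let $G$ be measurable in $s$, with nonempty compact convex values $G(\theta,s)\subset w(s)\B$. If \textup{(O)} holds with $R=\{0\}$ at every $\theta\in\Theta$, then $\D(\graph H_{\mu_k},\graph H_\mu)\to0$.
\end{corollary}

\begin{proof}
The graphs of the $H_{\mu_k}$ lie in one compact set, and (E) holds. By Theorem~\ref{th:criterion}, all their limit points belong to $\cl\graph H_\mu$.
\end{proof}

In \cite{Le2026}, $G$ is jointly outer semicontinuous, that is,
\begin{equation}\label{eq:osc}
\D\big(G(\vartheta,s'),G(\theta,s)\big)\to0\qquad\text{as }(\vartheta,s')\to(\theta,s),
\end{equation}
and is bounded on $\Theta\times S$ by a multiple of a uniformly integrable function of $s$. In that case $w(s):=1+\max\{\|y\|:\theta\in\Theta,\ y\in G(\theta,s)\}$ is upper semicontinuous and $\mu_k\wto\mu$. If $\vartheta_k\to\theta$ and $r_k\downarrow0$, each $s$ lies in only finitely many sets $A_\eps(\vartheta_k,r_k)$, which gives (O). So Corollary~\ref{cor:compact} contains that theorem, and item 2 of Remark~\ref{rem:assumptions} shows that it is strictly more general.

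\begin{corollary}[Limits of stochastic generalized equations]\label{cor:ge}
Let $\Theta$ be compact, let $G$ have convex values, and set $\widehat Z:=\{\theta\in\Theta:0\in\widehat H_\mu(\theta)\}$. For $\mu_k\wto\mu$ and nonnegative $\eps_k\to0$, the sets
\[
Z_k:=\{\theta\in\Theta:\dist(0,H_{\mu_k}(\theta))\le\eps_k\}
\]
satisfy $\D(Z_k,\widehat Z)\to0$. Each point of $\widehat Z$ is a limit of points $\theta_k\in Z_k$ for some choice of $(\mu_k)$ and $(\eps_k)$.
\end{corollary}

\begin{proof}
Apply both items of Theorem~\ref{th:main} with $y=0$, and use the compactness of $\Theta$.
\end{proof}

\paragraph{Proof of the main result} We prove the two inclusions along a fixed generating sequence. After rescaling, the first one follows the Young measure approach to Fatou's lemma in several dimensions \cite{Balder1984}. The cone $L$ plays the role of the correction term in \cite{BalderHess1995}.

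\begin{lemma}[Outer bound]\label{lem:upper}
Let $(\theta_k)$ generate $(T,\Gamma,L)$ and let $\mu_k\wto\mu$. If $y_k\in H_{\mu_k}(\theta_k)$ and $y_k\to y$, then $Ty\in\int\conv\Gamma\dd\mu+L$.
\end{lemma}

\begin{proof}
Write $y_k=\int g_k\dd\mu_k$ for an integrable selection $g_k$ of $G(\theta_k,\cdot)$, and set $h_k:=T_kg_k$. Then $\int h_k\dd\mu_k\to Ty$, and $h_k/w\in T_kB(\theta_k)$ holds $\mu_k$-a.e. By Lemma~\ref{lem:cones}(1), for each $\eps>0$ there is $a_\eps$ such that, for large $k$,
\begin{equation}\label{eq:nearcone}
\dist(h_k,L)\le\eps\|h_k\|+a_\eps w\qquad\mu_k\text{-a.e.}
\end{equation}
The cone $L$ is pointed by Lemma~\ref{lem:triples}. So Lemma~\ref{lem:cones}(2) gives $\|h_k\|\le\langle u,h_k\rangle+a_{\eps_0}w/\eps_0$ for large $k$. Integrating, we get
\[
\Lambda:=\sup_k\int\|h_k\|\dd\mu_k<\infty .
\]

Let $\pi_k$ be the image of $\mu_k$ under $s\mapsto(s,h_k(s))$. Both sequences of marginals are tight, so we may assume that $\pi_k\Rightarrow\pi$. The first marginal of $\pi$ is $\mu$, and $\int\|z\|\dd\pi(s,z)\le\Lambda$. A point outside $\graph\Gamma$ has an open neighborhood that misses the graph of $T_kG(\theta_k,\cdot)$ for large $k$. This neighborhood is $\pi$-null by the Portmanteau theorem. By separability, $\pi(\graph\Gamma)=1$.

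Disintegrate $\pi$ as $\mu(\mathrm ds)\pi_s(\mathrm dz)$. For $\mu$-a.e.\ $s$, the measure $\pi_s$ has a finite first moment and is carried by the $\sigma$-compact convex set $\conv\Gamma(s)$. Its mean therefore belongs to that set \cite[Theorem~10.2.6]{Dudley2002}. Hence
\[
\bar z:=\int z\dd\pi(s,z)\in\int\conv\Gamma\dd\mu .
\]

It remains to show that $Ty-\bar z\in L$. Let $\chi_M:\R^d\to[0,1]$ be continuous, compactly supported, and equal to $1$ on $M\B$. Since $\dist(\cdot,L)$ is sublinear, \eqref{eq:nearcone} gives, for large $k$,
\[
\dist\Big(\int\big(1-\chi_M(h_k)\big)h_k\dd\mu_k,\ L\Big)\le\eps\Lambda+a_\eps\tau_M,\qquad
\tau_M:=\sup_j\int_{\{\|h_j\|>M\}}w\dd\mu_j .
\]
As $k\to\infty$, the integral on the left tends to $Ty-\int\chi_M(z)z\dd\pi$. Also $\tau_M\to0$ as $M\to\infty$, by \eqref{eq:ui} and the bound $\mu_j(\|h_j\|>M)\le\Lambda/M$. Letting $k\to\infty$ and then $M\to\infty$ yields $\dist(Ty-\bar z,L)\le\eps\Lambda$. Since $\eps$ is arbitrary, the claim follows.
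\end{proof}

\begin{lemma}[Attainment]\label{lem:lower}
Let $G$ have convex values, let $(\theta_k)$ generate $(T,\Gamma,L)$, and let $\mu\in\mathcal P_w$. If $Ty\in\int\conv\Gamma\dd\mu+L$, then there are finitely supported $\mu_k\wto\mu$ and points $y_k\in H_{\mu_k}(\theta_k)$, defined for all large $k$, such that $y_k\to y$.
\end{lemma}

\begin{proof}
Write $Ty=\int h\dd\mu+v$, where $h$ is an integrable selection of $\conv\Gamma$ and $v\in L$. We first reach $\int h\dd\mu$ in the rescaled coordinates. Take $\Phi$, $(s_i)$ and $\hat\mu_n$ from Lemma~\ref{lem:measures}, with $h(s_i)\in\conv\Gamma(s_i)$ for all $i$. Write $h(s_i)$ as a finite convex combination $\sum_j\lambda_{ij}z_{ij}$ of points $z_{ij}\in\Gamma(s_i)$. By convergence of the graphs, there are $s^k_{ij}\to s_i$ and $y^k_{ij}\in G(\theta_k,s^k_{ij})$ with $T_ky^k_{ij}\to z_{ij}$ as $k\to\infty$. Set
\[
\nu_{n,k}:=\frac1n\sum_{i\le n}\sum_j\lambda_{ij}\delta_{s^k_{ij}},\qquad
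a_{n,k}:=\frac1n\sum_{i\le n}\sum_j\lambda_{ij}y^k_{ij}.
\]
The function $\Phi(w)$ is upper semicontinuous. So, for fixed $n$ and $k\to\infty$, the quantity
\[
d_P(\nu_{n,k},\hat\mu_n)+\Big\|T_ka_{n,k}-\int h\dd\hat\mu_n\Big\|+\max\Big\{0,\int\Phi(w)\dd\nu_{n,k}-\int\Phi(w)\dd\hat\mu_n\Big\}
\]
tends to $0$. Choose $k_1<k_2<\cdots$ such that it is defined and at most $1/n$ for $k\ge k_n$. For $k_n\le k<k_{n+1}$, put $\nu_k:=\nu_{n,k}$ and $a_k:=a_{n,k}$. Then $\nu_k\wto\mu$ and $T_ka_k\to\int h\dd\mu$.

The remaining error $x_k:=y-a_k$ may be unbounded, but $T_kx_k\to v$. We claim that $\gamma_{\theta_k}(x_k)\to0$. Given $\eps>0$, we have $v/\eps\in L\subset C$, so there are $b_k\in B(\theta_k)$ with $T_kb_k\to v/\eps$. Therefore
\[
\gamma_{\theta_k}(x_k)\le\eps\gamma_{\theta_k}(b_k)+|x_k-\eps b_k|_{\theta_k}\le\eps+c\|T_kx_k-\eps T_kb_k\|=\eps+o(1),
\]
which proves the claim. Thus $x_k\in\eps_kB(\theta_k)$ for some positive $\eps_k\to0$. By the definition of $B(\theta_k)$, there is a finite decomposition
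\[
x_k=\eps_ke_k+\eps_k\sum_l\frac{\beta_{kl}}{w(s'_{kl})}\,y'_{kl},
\]
with $e_k\in\B$, $y'_{kl}\in G(\theta_k,s'_{kl})$, $\beta_{kl}\ge0$ and $\sum_l\beta_{kl}\le1$. The measure
\[
\eta_k:=\eps_k\sum_l\frac{\beta_{kl}}{w(s'_{kl})}\,\delta_{s'_{kl}}
\]
satisfies $\int w\dd\eta_k\le\eps_k$. By Lemma~\ref{lem:measures}(3), $\mu_k:=(\nu_k+\eta_k)/\omega_k\wto\mu$. By \eqref{eq:finite}, the set $H_{\mu_k}(\theta_k)$ contains
\[
y_k:=\frac{a_k+x_k-\eps_ke_k}{\omega_k}=\frac{y-\eps_ke_k}{\omega_k},
\]
and $y_k\to y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For the first assertion of item 1, pass to a generating subsequence by Lemma~\ref{lem:triples} and apply Lemma~\ref{lem:upper}. Suppose that $\Theta$ is compact and that the truncated excess does not tend to $0$. Along a subsequence, there are points of $\graph H_{\mu_k}\cap(\Theta\times M\B)$ that converge and stay at distance at least some $\eps>0$ from $\graph\widehat H_\mu$. This contradicts the first assertion. Item 2 is Lemma~\ref{lem:lower}. In the final equivalence, sufficiency follows from item 1, and necessity follows from item 2 with $M>\|y\|$.
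\end{proof}

\begin{remark}\label{rem:compute}
Let $G$ have convex values. To evaluate \eqref{eq:formula}, it suffices to use any subfamily of $\mathcal T(\theta)$ such that every sequence $\theta_k\to\theta$ has a subsequence generating one of its members. Indeed, each point of $\widehat H_\mu(\theta)$ is a limit by Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} applies along such a subsequence.
\end{remark}

\paragraph{Proof of the stability criterion} We first express (E) and (O) in terms of triples.

\begin{lemma}\label{lem:E}
Suppose that \textup{(E)} holds at $\theta$ for a pointed cone $R$. Then every sequence $\theta_k\to\theta$ has a subsequence that generates a triple $(I,\Gamma,L)$, with $T_k=I$ and $L\subset R$.
\end{lemma}

\begin{proof}
Let $x$ be a point of $\B$ or of some $G(\vartheta,s)/w(s)$. By (E), we have $\dist(x,R)\le\eps\|x\|+a_\eps$ for $\vartheta$ near $\theta$, where we take $a_\eps\ge1$. Let $u$ and $\eps_0$ be given by Lemma~\ref{lem:cones}(2) for $R$, and put $b:=a_{\eps_0}/\eps_0$. For $\vartheta$ in a neighborhood of $\theta$ depending on $\eps$, we get
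\[
\|x\|\le\langle u,x\rangle+b,\qquad\dist(x,R)\le\eps\big(\langle u,x\rangle+b\big)+a_\eps .
\]
Both inequalities define closed convex sets, so they hold on all of $B(\vartheta)$. The first gives $B(\vartheta)\cap(-B(\vartheta))\subset b\B$, and hence $\|x\|/b\le|x|_\vartheta\le\|x\|$ on $\R^d$. We may thus take $T_k=I$ and extract a generating subsequence. The second inequality passes to the limit set $C$. Applying it to $tv$, with $v\in L$ and $t\to\infty$, gives $\dist(v,R)\le\eps\langle u,v\rangle$. As $\eps$ is arbitrary, $v\in R$.
\end{proof}

\begin{lemma}\label{lem:O}
Let $G(\theta,\cdot)$ be measurable with nonempty values, and put $F(s):=\cl(G(\theta,s)+R)$. Then \textup{(O)} holds if and only if $\Gamma(s)\subset F(s)$ for $\mu$-a.e.\ $s$ whenever $\theta_k\to\theta$ and $\graph G(\theta_k,\cdot)\to\graph\Gamma$.
\end{lemma}

\begin{proof}
Assume (O), and let $\Gamma(s)\not\subset F(s)$. For some rational $\eps>0$ there is $y\in\Gamma(s)$ with $\|y\|<1/\eps$ and $\dist(y,F(s))>\eps$. Since $(s,y)$ is a limit of points of $\graph G(\theta_k,\cdot)$,
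\[
s\in\bigcap_{n\ge1}\ \bigcup_{j\geq1}\ \bigcap_{k\ge j}A_\eps(\theta_k,1/n).
\]
This set has measure at most $\inf_n\liminf_k\mu(A_\eps(\theta_k,1/n))=0$.

Conversely, suppose that (O) fails. There are $\eps,\delta>0$, $\theta_k\to\theta$ and $r_k\to0$ with $\mu(A_\eps(\theta_k,r_k))\ge\delta$. We may assume that $\graph G(\theta_k,\cdot)\to\graph\Gamma$. The points $s$ lying in infinitely many of the sets $A_\eps(\theta_k,r_k)$ form a set of measure at least $\delta$. For each such $s$, the associated vectors are bounded by $1/\eps$. They have a cluster point $y\in\Gamma(s)$, and $\dist(y,F(s))\ge\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
Write $\sigma_s:=\sigma_{G(\theta,s)}$. For $\mu'$ comparable to $\mu$, let $K':=\cl H_{\mu'}(\theta)$. Lemma~\ref{lem:support} gives $\sigma_{K'}=\int\sigma_s\dd\mu'$. Since $\sigma_s(u)\ge-\|u\|w(s)$, we have $\dom\sigma_{K'}=\dom\sigma_K$. The closure of this convex set is $R^\circ$, so it contains the nonempty interior $U$ of $R^\circ$.

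\emph{Sufficiency.} Assume (E) and (O). Let $y$ be a limit of points $y_k\in H_{\mu_k}(\theta_k)$, where $\theta_k\to\theta$ and $\mu_k\wto\mu'$. By Lemmas~\ref{lem:E}, \ref{lem:O} and~\ref{lem:upper}, we have $y\in\int F\dd\mu'+R$. For $u\in\dom\sigma_{K'}\subset R^\circ$, this gives $\langle u,y\rangle\le\int\sigma_s(u)\dd\mu'=\sigma_{K'}(u)$. Hence $y\in K'$.

\emph{Necessity of} (E). Suppose that $G$ is stable at $(\theta,\mu)$ and that (E) fails. There are $\eps>0$, $\theta_k\to\theta$ and $y_k\in G(\theta_k,s_k)$ with
\[
\dist(y_k,R)>\eps\|y_k\|+k\,w(s_k).
\]
In particular $w(s_k)/\|y_k\|\to0$. Take finitely supported $\nu_k\wto\mu$ from Lemma~\ref{lem:measures}. By Assumption~\ref{ass:linefree}, there are $a_k\in H_{\nu_k}(\theta_k)$ with $\|a_k\|\le\int w\dd\nu_k$. Along a subsequence, $a_k\to a$ and $y_k/\|y_k\|\to v\notin R$. Fix $t\ge0$ and let $\eta_k:=t\|y_k\|^{-1}\delta_{s_k}$. By Lemma~\ref{lem:measures}(3) and \eqref{eq:finite},
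\[
\mu_k:=\frac{\nu_k+\eta_k}{\omega_k}\wto\mu,\qquad
H_{\mu_k}(\theta_k)\ni\frac{a_k+ty_k/\|y_k\|}{\omega_k}\to a+tv .
\]
Stability gives $a+tv\in K$ for all $t\ge0$. Thus $v\in R$, a contradiction.

\emph{Necessity of} (O). Assume stability at all comparable measures, so that (E) holds. Let $\theta_k\to\theta$ and $\graph G(\theta_k,\cdot)\to\graph\Gamma$. By Lemmas~\ref{lem:E} and~\ref{lem:lower}, $\int\Gamma\dd\mu'\subset K'$ for every comparable $\mu'$. The map $\Gamma$ has closed graph, and $\Gamma(s)$ meets $w(s)\B$ because each $G(\theta_k,s)$ does. By Lemma~\ref{lem:support},
\[
\int\sigma_{\Gamma(s)}(u)\dd\mu'(s)\le\int\sigma_s(u)\dd\mu'(s)<\infty\qquad\text{for }u\in U .
\]
Both integrands are $\mu$-integrable. Take $\mu'$ proportional to $(\mathbf 1_A+t)\mu$, for any Borel set $A$, and let $t\downarrow0$. This shows that $\sigma_{\Gamma(s)}(u)\le\sigma_s(u)<\infty$ for $\mu$-a.e.\ $s$. Outside one null set, this holds for all $u$ in a countable dense subset $U_0$ of $U$.

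Fix such an $s$, and let $y\in\Gamma(s)$. The convex function $\sigma_s$ is finite on $\conv U_0=U$, hence continuous there. So $\langle u,y\rangle\le\sigma_s(u)$ on $U$. For $u\in R^\circ$, $u_0\in U$ and $t>0$, we have $u+tu_0\in U$, and therefore $\langle u+tu_0,y\rangle\le\sigma_s(u)+t\sigma_s(u_0)$. Letting $t\downarrow0$ extends the inequality to $R^\circ$. Since $\sigma_{F(s)}$ equals $\sigma_s$ on $R^\circ$ and $+\infty$ elsewhere, $y\in F(s)$. Lemma~\ref{lem:O} now gives (O).
\end{proof}

\paragraph{On rates of convergence} We return to the compact-valued setting of \cite{Le2026}, and show that the convergence has a polynomial rate when the data are semialgebraic.

\begin{assumption}\label{ass:tame}
\begin{enumerate}
\item[]
\item (Integrand) $\Theta$ is compact and $S=\R^q$. The map $G$ has a semialgebraic graph, has nonempty compact convex values $G(\theta,s)\subset w(s)\B$, and satisfies \eqref{eq:osc} at every point.
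\item (Limit law) $\mu$ is the law of $\varphi(\zeta)$, where $\varphi:\R^n\to\R^q$ is semialgebraic, $\zeta$ has a bounded density on $\R^n$, and $\E\|\zeta\|^\kappa<\infty$ for some $\kappa\in(0,1]$.
\end{enumerate}
\end{assumption}

The map $\varphi$ need not be continuous or injective. Item 2 thus covers finitely supported laws, degenerate Gaussian laws, and their images under ReLU networks. In particular, $\mu$ may charge the discontinuities of $G$.

\begin{theorem}[H\"older rate]\label{th:rate}
Under Assumption~\ref{ass:tame}, let $\beta>1$ and $\int w^\beta\dd\mu\le\Lambda<\infty$. There are $c,\alpha>0$ such that
\[
\D(\graph H_\nu,\graph H_\mu)\le c\,d_P(\nu,\mu)^\alpha
\]
for every probability measure $\nu$ with $\int w^\beta\dd\nu\le\Lambda$. One can take $\alpha=\kappa(1-1/\beta)/N$, where the integer $N$ depends only on $G$ and $\varphi$.
\end{theorem}

The map $H_\mu$ is not semialgebraic in general, so a \L ojasiewicz inequality cannot be applied to it. We instead measure exceptional sets by the cubes they contain, which is a semialgebraic notion. We use three standard facts \cite{BochnakCosteRoy1998}. First-order formulas in semialgebraic data define semialgebraic sets. The sets of a semialgebraic family have a bounded number of connected components. A positive semialgebraic function of $\delta\in(0,1)$ exceeds some power $\delta^N$ near $0$. The next estimate is of a standard kind in tame geometry \cite{YomdinComte2004}.

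\begin{lemma}\label{lem:volume}
For each semialgebraic family of subsets of $\R^n$, there is a constant $c$ with the following property. If a member $W$ lies in $[-b,b]^n$ and contains no translate of $[0,\ell]^n$, then $\vol(W)\le c\,\ell\,b^{n-1}$.
\end{lemma}

\begin{proof}
Let $(e_i)$ be the canonical basis. Put $W_0:=W$ and $W_i:=\{z:z+[0,\ell]e_i\subset W_{i-1}\}$, so that $W_n=\emptyset$. These sets range in semialgebraic families. Hence each line parallel to $e_i$ meets $W_{i-1}$ in at most $J$ intervals, with $J$ depending only on the initial family. Passing to $W_i$ removes length at most $\ell$ from each interval. By Fubini's theorem, $\vol(W_{i-1}\setminus W_i)\le J\ell(2b)^{n-1}$. Summing over $i$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
For $\theta,\vartheta\in\Theta$ and $r,\delta\in(0,1)$, define the semialgebraic families
\begin{align*}
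V(\theta,\vartheta,r,\delta)&:=\big\{s:\ \D(G(\theta,s'),G(\vartheta,s))>\delta\text{ for some }s'\text{ with }\|s'-s\|<r\big\},\\
W(\theta,\vartheta,r,\delta)&:=[-1/\delta,1/\delta]^n\cap\varphi^{-1}\big(V(\theta,\vartheta,r,\delta)\big).
\end{align*}
Call $(r,\delta)$ \emph{good} if, for every $\theta\in\Theta$, there is $\vartheta\in\Theta$ with $\|\vartheta-\theta\|\le\delta$ such that $W(\theta,\vartheta,r,\delta)$ contains no translate of $[0,\delta^n]^n$. Good pairs form a semialgebraic set, and a pair remains good when $r$ decreases.

For each $\delta$, some pair $(r,\delta)$ is good. Otherwise, take $r_k\downarrow0$ and points $\theta_k$ at which the requirement fails. We may assume that $\theta_k\to\vartheta$. For large $k$, the set $W(\theta_k,\vartheta,r_k,\delta)$ then contains a cube of side $\delta^n$. Along a subsequence, the centers of these cubes converge to a point $z$, which eventually belongs to all of them. So there are $s_k\to\varphi(z)$ with $\D(G(\theta_k,s_k),G(\vartheta,\varphi(z)))>\delta$. This contradicts \eqref{eq:osc}.

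The function $\delta\mapsto\sup\{r:(r,\delta)\text{ is good}\}$ is therefore positive and semialgebraic. Hence there are $N\ge1$ and $\delta_0\in(0,1)$ such that $(\delta^N,\delta)$ is good for all $\delta\le\delta_0$.

Now let $d_P(\nu,\mu)<\delta^N$ with $\delta\le\delta_0$. By Strassen's theorem \cite[Section~11.6]{Dudley2002}, there are random vectors $\xi'\sim\nu$ and $\xi\sim\mu$ with $\PP(\|\xi'-\xi\|\ge\delta^N)\le\delta^N$. Given $\theta$, take the point $\vartheta$ and the sets $V,W$ provided by the good pair $(\delta^N,\delta)$. Lemma~\ref{lem:volume} gives $\vol(W)\le c_1\delta$. Here and below, the constants do not depend on $\theta$, $\delta$ or $\nu$. The variable $X:=\D(G(\theta,\xi'),G(\vartheta,\xi))$ satisfies
\[
\PP(X>\delta)\le\delta^N+\mu(V)\le\delta^N+\PP(\|\zeta\|>1/\delta)+\PP(\zeta\in W)\le c_2\delta^\kappa .
\]
Also $X\le w(\xi')+w(\xi)$. By Lemma~\ref{lem:support} and H\"older's inequality, for every unit vector $u$,
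\[
\sigma_{H_\nu(\theta)}(u)-\sigma_{H_\mu(\vartheta)}(u)\le\E X\le\delta+2\Lambda^{1/\beta}(c_2\delta^\kappa)^{1-1/\beta}.
\]
By convexity, the same bound holds for $\D(H_\nu(\theta),H_\mu(\vartheta))$. Since $\|\theta-\vartheta\|\le\delta$, we obtain
\[
\D(\graph H_\nu,\graph H_\mu)\le c_3\delta^{\kappa(1-1/\beta)}.
\]
If $d_P(\nu,\mu)<\delta_0^N$, we conclude by letting $\delta^N$ decrease to $d_P(\nu,\mu)$. Otherwise, we use the bound $2\Lambda^{1/\beta}$ on the excess and enlarge $c$.
\end{proof}

\begin{remark}
No exponent works for all integrands: $G(\theta,s)=\{|s|^{1/j}\}$, with Dirac masses at $0$ and at $t\downarrow0$, forces $\alpha\le1/j$. Some condition on $\mu$ is also needed. Let $G(\theta,0)=[0,1]$ and $G(\theta,s)=\{0\}$ for $s\ne0$, and let $\mu((0,t])=1/\log(e/t)$ for $0<t\le1$. Moving the mass of $(0,t]$ to $0$ gives a measure within Prokhorov distance $t$ of $\mu$, for which the excess is $1/\log(e/t)$.
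\end{remark}

\section{Applications to constrained and nonsmooth stochastic optimization}\label{sec:applications}

The first application has unbounded and empty values. The second has a singular limit law.

\subsection{Stationarity under almost sure constraints}

Let $S$ be compact and $w=1$. Consider the constraint $\psi(\theta,s)\le0$ for almost every $s$, where $\psi$ and $\nabla_\theta\psi$ are continuous on $\R^p\times S$. Let $D:\Theta\times S\rightrightarrows\R^p$ be a generalized gradient of the loss. We assume that $D$ is bounded, with closed graph and nonempty convex values. The Karush--Kuhn--Tucker condition with integrable multipliers corresponds to $0\in H_\nu(\theta)$, where
\[
G(\theta,s):=\begin{cases}
D(\theta,s)&\text{if }\psi(\theta,s)<0,\\
D(\theta,s)+\R_+\nabla_\theta\psi(\theta,s)&\text{if }\psi(\theta,s)=0,\\
\emptyset&\text{if }\psi(\theta,s)>0.
\end{cases}
\]
Fix $\theta$ with $\psi(\theta,\cdot)\le0$ $\mu$-a.e. Assume that $0$ is not in the convex hull of the compact set $\{\nabla_\theta\psi(\theta,s):\psi(\theta,s)=0\}$. The convex cone $R$ generated by this set is then closed and pointed, with $R=\{0\}$ if the set is empty. We claim that
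\begin{equation}\label{eq:kkt}
\widehat H_\mu(\theta)=\int_SD(\theta,s)\dd\mu(s)+R .
\end{equation}

Let $\eps>0$. By compactness, if $\vartheta$ is close to $\theta$ and $\psi(\vartheta,s)=0$, then $g:=\nabla_\theta\psi(\vartheta,s)$ satisfies $\dist(g,R)\le\eps\|g\|$. Since $D$ is bounded, (E) holds. The same estimate and the closed graph of $D$ show that the triples of Lemma~\ref{lem:E} satisfy $\Gamma(s)\subset D(\theta,s)+R$. The right-hand side of \eqref{eq:kkt} is closed and convex, so Remark~\ref{rem:compute} and a comparison of support functions give the inclusion $\subset$. For the constant sequence $\theta_k=\theta$, we have $\Gamma(s)\supset D(\theta,s)$ for $\mu$-a.e.\ $s$, and $L\supset R$. This gives the opposite inclusion.

Thus the limits of approximately stationary points are described exactly by the multiplier rule of semi-infinite programming \cite{HettichKortanek1993}, in which constraints active on a $\mu$-null set also count. For example, let $\mu$ be uniform on $[0,1]$, $\psi(\theta,s)=\theta-s$ and $D=\{-1\}$. At the minimizer $\theta=0$, we have $H_\mu(0)=\{-1\}$ and $\widehat H_\mu(0)=[-1,\infty)$. Only the second set contains $0$.

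\subsection{Simultaneous sampling and smoothing}

Let $f:\R^p\times\R^q\to\R$ be semialgebraic and locally Lipschitz, and let $\Theta$ be compact and semialgebraic. Following \cite[Section~4.1]{Le2026}, let $D_f(\theta,s)$ be the projection on $\R^p$ of the Clarke subdifferential of $f$ at $(\theta,s)$. Suppose that the data law $P$ satisfies item 2 of Assumption~\ref{ass:tame}. We replace $P$ by a law $Q$ and smooth at scale $\tau\in[0,1]$, which leads to
\[
H_{Q,\tau}(\theta):=\int D_f(\theta-z,s)\dd\big(Q\otimes\mathcal N(0,\tau^2I_p)\big)(s,z).
\]
The integrand is semialgebraic, locally bounded and jointly outer semicontinuous. It is therefore dominated by a weight $w(s,z)=c_0(1+\|s\|+\|z\|)^\ell$. The limit law $P\otimes\delta_0$ again satisfies item 2 of Assumption~\ref{ass:tame}. By Markov's inequality and the triangle inequality,
\[
d_P\big(Q\otimes\mathcal N(0,\tau^2I_p),P\otimes\delta_0\big)\le d_P(Q,P)+p^{1/4}\sqrt\tau .
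\]
Assume that the moments of order $2\ell$ of $P$ and $Q$ are at most a given constant. Theorem~\ref{th:rate}, with $\beta=2$, then provides $c,\alpha>0$, independent of $Q$ and $\tau$, such that
\[
\D\big(\graph H_{Q,\tau},\graph H_{P,0}\big)\le c\,\big(d_P(Q,P)+\sqrt\tau\big)^\alpha .
\]
This bound is deterministic, so $Q$ may be the empirical measure of a dependent sample or a quadrature rule. No relation between the sample size and the smoothing scale is required.

\end{document}
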